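\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[boxruled]{algorithm2e}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\medskip}

\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\newcommand\A{\mathcal{A}}
\renewcommand\S{\mathcal{S}}
\newcommand\G{\mathcal{G}}
\newcommand\K{\mathcal{K}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\viol}{viol}

\title{Optimal Computational Rates for Multi-Agent Reinforcement Learning under Decay of Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

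\begin{document}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning on a network, spatial decay of correlations is the standard assumption used to escape the curse of dimensionality. It yields error bounds that do not depend on the number $K$ of agents, but these bounds leave open how much computation is needed to come within $\varepsilon$ of the global optimum. We answer this question for every class of bounded-degree networks that is closed under taking subgraphs. Under the non-uniform Exponential Time Hypothesis, the critical exponent $D$ for which time $\poly(K)\exp(O(\varepsilon^{-D}))$ suffices, for all local state and action spaces of constant size, equals an isoperimetric dimension of the class. It is $1$ for paths and trees, $2$ for planar networks, and $D$ for the $D$-dimensional lattice. The lower bound holds for any fixed discount factor and arbitrarily weak nearest-neighbor interactions. It also applies to the size of any circuit that implements an $\varepsilon$-optimal policy, so neither function approximation nor unlimited training avoids it. By contrast, $O(\varepsilon^{-2})$ samples suffice. Assuming only $\mathrm{P}\neq\mathrm{NP}$, no algorithm runs in time $\poly(K,1/\varepsilon)$, even on a path.
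\end{abstract}

\section{Introduction}

Many problems in sequential decision making involve a large number of agents that are placed on a sparse network, interact with their neighbors, and share a common goal. The joint state and action spaces grow exponentially with the number $K$ of agents, and so does the cost of dynamic programming. A central aim of multi-agent reinforcement learning (MARL) is to identify structure under which a policy close to the global optimum can be found at a reasonable cost.

Two kinds of structure have received most of the attention. The first is the geometry of the network. A sum of local terms can be maximized in linear time on a graph of bounded treewidth, and this is the basis of methods that use factored value functions and coordination graphs \citep{KP99,GKP01}. The second is weakness of the interactions. Under a Dobrushin condition, the Q-function of a local policy depends exponentially little on distant agents. This leads to scalable actor-critic methods that converge to stationary points \citep{QLWL20,LQHW21,QWL22}; see \citet{CRMC26} for refined conditions.

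Several works go after the \emph{global} optimum. \citet{AR21} analyze a decentralized Natural Policy Gradient (NPG) method with a general parameterization. Their bound is dimension-free, but it contains a bias term that is not shown to vanish. \citet{ZQXLCW23} reach the optimum of an entropy-regularized problem, using tables indexed by the configurations of a neighborhood of radius $\poly(1/\varepsilon)$. \citet{ZMSW26} use linear critics in place of tables, exhibit suboptimal stationary points, and recover global convergence under strong regularization. None of these results gives an algorithm for the original objective whose cost is polynomial in $K$ and $1/\varepsilon$. The classical hardness results for factored models \citep{LGM98,MGLA00,AAKMR02} do not exclude one either, as they rely on strong interactions, long horizons or unrestricted dependency graphs.

In this paper, we show that no such algorithm exists under standard complexity assumptions, and we determine the true rate. To every subgraph-closed class of bounded-degree networks we associate a dimension $D$. An $\varepsilon$-optimal policy is obtained by cutting the network into blocks of about $\varepsilon^{-D}$ agents and solving each block by brute force. Our main result is that this exponent cannot be improved for any class, however weak the interactions are, and that near-optimal policies cannot even be represented more compactly. The curse of dimensionality thus moves from the number of agents to the accuracy. In particular, bounded treewidth does not make the problem tractable.

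The reason is that decay of correlations limits the information carried by the \emph{dynamics}, but not the information carried by an optimal \emph{policy}. Weak local rewards can make it optimal for the agents to broadcast the noise observed at one site to a large region. We use this broadcast to select and test a random constraint between distant agents, after they have committed to their values. One connected subgraph then does the work of many edges.

Section \ref{sec:setting} describes the model and the dimension of a class. Section \ref{sec:blocks} presents the block method and the reasons one could hope to beat it. Section \ref{sec:main} states our main results and compares them with earlier work. All proofs are in the Appendix.

\section{Setting}
\label{sec:setting}

Let $G=(\K,\mathcal{E})$ be an undirected graph on $K$ agents with maximum degree at most $\Delta$. Write $N_k^r$ for the set of agents within distance $r$ of $k$, and $N_k=N^1_k$. Agent $k$ has a state space $\S_k$ and an action space $\A_k$, each of cardinality at most $q$. We consider the Markov Decision Process (MDP) on $\S=\prod_k\S_k$ and $\A=\prod_k\A_k$ with
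\[
P(s'|s,a)=\prod_{k\in\K}P_k(s'_k|s_{N_k},a_k),\qquad r(s,a)=\frac1K\sum_{k\in\K}r_k(s_k,a_k),
\]
where $r_k$ takes values in $[0,1]$. For a rational discount factor $\gamma\in(0,1)$, let
\[
V^\pi(s)=\E\Big[\sum_{t\geq0}\gamma^tr(s(t),a(t))\,\Big|\,\pi,\ s(0)=s\Big],\qquad V^\star(s)=\sup_\pi V^\pi(s).
\]
The supremum is over all randomized, history-dependent policies, and it is attained by a deterministic stationary one. A policy is \emph{$\varepsilon$-optimal for} a starting distribution $\mu$ if $\E_{s\sim\mu}[V^\star(s)-V^\pi(s)]\leq\varepsilon$.

We measure computation in two ways.
\begin{itemize}
\item A \emph{planner} is a randomized algorithm that receives $G$, the tables $(P_k,r_k)_{k\in\K}$, a state $s$ and an accuracy $\varepsilon$, and returns a number within $\varepsilon$ of $V^\star(s)$ with probability at least $2/3$. Any method that learns and executes an $\varepsilon/2$-optimal policy from $s$ gives a planner, by simulating $O(\varepsilon^{-2})$ episodes of length $O(\log(1/\varepsilon))$. Lower bounds for planners therefore apply to reinforcement learning.
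\item A policy has \emph{size} $S$ if it is implemented by a Boolean circuit with at most $S$ inputs and gates. At each step, the circuit maps the global state, an internal memory (initially zero) and fresh random bits to a joint action and a new memory. This covers tables, linear policies and neural networks in finite precision, whether centralized or not.
\end{itemize}
Throughout, $\Delta$, $q$, $\gamma$, the parameter $\rho$ below and all exponents are constants.

\subsection{Model Assumptions}

\begin{assumption}[Decay of Correlation]
\label{ass:dob}
Let $C_{ij}$ be the largest total variation distance between $P_i(\cdot|s_{N_i},a_i)$ and $P_i(\cdot|\widetilde s_{N_i},\widetilde a_i)$ over pairs $(s,a)$ and $(\widetilde s,\widetilde a)$ that differ only at agent $j$. All row sums and all column sums of $C$ are at most $\rho$, where $0<\rho<1/\gamma$.
\end{assumption}

Our lower bounds hold for every $\rho>0$. Since $C_{ij}=0$ for $j\notin N_i$, the hard instances also satisfy the exponentially weighted condition of \citet{AR21}, with any prescribed rate of decay. They lie in the nearest-neighbor model of \citet{QWL22} as well.

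The value $V^\star(s)$ can be approximated in space $\poly(K,1/\varepsilon)$ by truncating the horizon. An unconditional superpolynomial lower bound would therefore separate $\mathrm{P}$ from $\mathrm{PSPACE}$. We use the Exponential Time Hypothesis (ETH) of \citet{IPZ01}, in the following circuit form.

\begin{assumption}[Non-uniform ETH]
\label{ass:eth}
There is $c>0$ such that, for all large $N$, every Boolean circuit that decides satisfiability of 3-CNF formulas with $N$ clauses has size at least $2^{cN}$.
\end{assumption}

\subsection{The Dimension of a Class of Networks}

For $U\subseteq\K$, let $\partial U$ be the set of edges with exactly one endpoint in $U$. The \emph{expansion} of $G$ is
\[
h(G)=\min_{0<|U|\leq K/2}\frac{|\partial U|}{|U|}.
\]
A \emph{network class} is a set $\G$ of graphs of maximum degree at most $\Delta$ that is closed under taking subgraphs and contains arbitrarily large connected graphs. Without the last requirement, the MDP splits into independent problems of constant size.

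\begin{definition}
The dimension $D(\G)\in[1,\infty]$ is the infimum of all $D>0$ such that $h(G)\leq K^{-1/D}$ for every $G\in\G$ whose number of vertices $K$ is sufficiently large.
\end{definition}

The bound $D(\G)\geq1$ holds because connected graphs have $h(G)\geq2/K$. Balanced separators of size $O(K^{1-1/D})$ imply $D(\G)\leq D$, while a cube of side $L$ in $\Z^D$ has expansion of order $1/L$. The separator theorems of \citet{LT79} and \citet{MTTV97} thus give the following values, for $\Delta$ large enough to allow the relevant grids.
\begin{center}
\begin{tabular}{lc}
\hline
Network class & Dimension\\
\hline
Subgraphs of paths, forests, graphs of bounded treewidth & $1$\\
Planar graphs & $2$\\
Subgraphs of $\Z^D$ & $D$\\
Any class that contains a family of expanders & $\infty$\\
\hline
\end{tabular}
\end{center}

\section{Planning on Blocks}
\label{sec:blocks}

We first describe the baseline. It applies the classical partitioning scheme of \citet{LT80}, and we include it to show that our lower bounds are tight. We assume that the rewards are known and that a generative model returns a sample from $P(\cdot|s,a)$ for any query $(s,a)$.

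\begin{algorithm}[h]
\caption{Block planning}
\label{alg:block}
\KwIn{Block size $b$; sample size $n$.}
Split $G$ along approximate sparsest cuts until every block has at most $b$ agents\;
For each agent $k$ with $N_k$ inside one block, estimate every row of $P_k$ from $n$ samples. Give the other agents the uniform kernel\;
Solve the resulting MDP of each block by value iteration\;
\KwResult{The product of the greedy policies of the blocks.}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
Let $\G$ be a network class and let $D'>D(\G)$. Consider an MDP on $G\in\G$ that satisfies Assumption \ref{ass:dob}. For suitable $b=O(\varepsilon^{-D'})$ and $n=O(\varepsilon^{-2})$, Algorithm \ref{alg:block} returns a policy $\pi$ with $\E\|V^\star-V^\pi\|_\infty\leq\varepsilon$, and its value estimates have the same accuracy. It makes $O(\varepsilon^{-2})$ queries. Its running time and the size of $\pi$ are at most
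\begin{equation}
\label{eq:upper}
\poly(K)\exp\big(O(\varepsilon^{-D'})\big).
\end{equation}
\end{proposition}

\subsection{Is the Exponential Cost Necessary?}

The number of samples in Proposition \ref{prop:upper} is dimension-free and polynomial, but the running time is exponential in the \emph{volume} of a block. There are three reasons to expect better. First, Q-functions of local policies are determined to accuracy $\varepsilon$ within distance $O(\log(1/\varepsilon))$, which suggests a polynomial cost on a path. Second, function approximation might replace the tables. Third, static problems on a block can be solved in time exponential in its \emph{surface}. This last saving is in fact available if we only compete with local policies.

\begin{proposition}
\label{prop:local}
Fix $r\geq0$ and let $G$ be a box in $\Z^D$. Consider the policies in which each agent $k$ independently draws $a_k(t)$ from a distribution that depends on $t$ and $s_{N_k^r}(t)$. Given a starting state, a policy within $\varepsilon$ of the best such policy can be computed in time
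$\poly(K)\exp(\varepsilon^{-(D-1)}\polylog(1/\varepsilon))$.
\end{proposition}

On a path, this cost is quasi-polynomial. We now show that none of these savings extends to the global optimum.

\section{Optimality of Block Planning}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass:eth} hold. Fix a network class $\G$, a discount factor $\gamma$, a number $\rho\in(0,1/\gamma)$ and an exponent $0<D'<D(\G)$. There is a constant $q$ such that the following holds for MDPs on graphs of $\G$ that have at most $q$ states and actions per agent and satisfy Assumption \ref{ass:dob}.
\begin{enumerate}[(i)]
\item No planner runs in time $\poly(K)\exp(O(\varepsilon^{-D'}))$.
\item For arbitrarily small $\varepsilon$, there are such an MDP with $K\leq\poly(1/\varepsilon)$ agents and a starting distribution $\mu$ such that no policy of size $\exp(\varepsilon^{-D'})$ is $\varepsilon$-optimal for $\mu$.
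\end{enumerate}
\end{theorem}

Together with \eqref{eq:upper}, Theorem \ref{thm:main} identifies $D(\G)$ as the critical exponent, both for running time and for policy size. Part (ii) places no restriction on how the policy is obtained. The theorem follows from an unconditional statement about individual graphs.

\begin{theorem}
\label{thm:encode}
Fix $\Delta$, $\gamma$, $\rho\in(0,1/\gamma)$ and $\delta\in(0,1)$. There is a constant $q$ with the following property. For every connected graph $G$ of maximum degree at most $\Delta$ with $K$ sufficiently large, there are
\begin{itemize}
\item an MDP on $G$ with at most $q$ states and actions per agent that satisfies Assumption \ref{ass:dob},
\item a number $v$, and a state $s_F$ for each 3-CNF formula $F$ with at most $K^{1-\delta}$ clauses,
\end{itemize}
such that
\[
V^\star(s_F)\geq v\ \text{ if $F$ is satisfiable},\qquad V^\star(s_F)\leq v-h(G)K^{-\delta}\ \text{ otherwise}.
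\]
The MDP and $v$ do not depend on $F$ and can be constructed in expected polynomial time. The state $s_F$ is then computable from $F$ in polynomial time.
\end{theorem}

Cutting $G$ along its sparsest cut costs about $h(G)$ per agent on the smaller side. Theorem \ref{thm:encode} says that, at a slightly finer accuracy, the network is as hard as an unstructured problem with almost $K$ variables. Since the construction is efficient, the usual ETH for randomized algorithms is enough for Theorem \ref{thm:main}(i) on paths, trees, planar graphs and lattices.

The construction has three steps. A probabilistically checkable proof turns $F$ into a system of constraints, many of which are violated if $F$ is unsatisfiable. These constraints are then distributed over connected subgraphs, which we call \emph{buses}, so that each bus carries roughly $1/h(G)$ constraints and each agent lies in a constant number of buses. Finally, in the MDP, the agents commit to an assignment at time $0$ and are then rewarded for broadcasting a random address along each bus, one digit per step. The committed values move through short chains of agents, and a value is discarded when a digit differs from the address of its constraint. Only the two values of the selected constraint can survive, and these are compared. Noise and discounting cost a constant factor per step. With a large constant number of possible digits, the total loss is a small power of $K$.

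If we do not ask for the sharp exponent, a single bus is enough and $q$ does not depend on the strength of the interactions.

\begin{proposition}
\label{prop:np}
For every $\Delta$ there is $q$ such that the following holds for all $\gamma$ and $\rho$. Let $(G_K)$ be any sequence of connected graphs of maximum degree at most $\Delta$, where $G_K$ has $K$ vertices and is constructible in time $\poly(K)$. It is NP-hard to approximate $V^\star(s)$ within $1/\poly(K)$ for MDPs on $(G_K)$ that have at most $q$ states and actions per agent and satisfy Assumption \ref{ass:dob}.
\end{proposition}

\begin{remark}
Our results relate to earlier work as follows.
\begin{enumerate}
\item (Scalable MARL) Theorem \ref{thm:main} does not contradict a bound with a residual bias term, such as that of \citet{AR21}. It shows that no parameterization, radius or step size can make NPG, or any other method, $\varepsilon$-optimal at polynomial cost under decay of correlations alone. The examples of \citet{ZMSW26} concern stationary points of gradient methods, whereas our bounds cover all algorithms. The positive result of \citet{QL19} on trees competes with local policies, as does Proposition \ref{prop:local}.
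\item (Factored MDPs) \citet{AAKMR02} and \citet{L04} show that general factored MDPs lack succinct good policies, under complexity assumptions. \citet{GJ09} show that deterministic planning with an unrestricted horizon is NP-hard on chains. Here the graph is prescribed, the interactions are arbitrarily weak, the discount factor is any constant, and the exponent is tight.
\item (Random constraints) Testing a random clause is an idea from the hardness proofs of \citet{PT87} for unobserved MDPs and of \citet{PD04} for marginal MAP on polytrees. There the index of the clause is stored in one large variable. With bounded domains and bounded treewidth, marginal MAP has a fully polynomial approximation scheme \citep{C11}. Proposition \ref{prop:np} shows that MDPs behave differently. Our new ingredient is the bus, in which the optimal policy itself transmits the index.
\item (Tools) Embedding hard instances into a prescribed graph by multicommodity flows follows \citet{M10}, who shows that treewidth essentially governs binary constraint satisfaction. Short probabilistically checkable proofs were used to limit approximation schemes by \citet{M07}. Fixing the constraint graph in advance is the theme of \citet{FJ12}. The routing step uses ideas of \citet{V82} and \citet{PS94}.
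\end{enumerate}
\end{remark}

\section{Conclusion}

We have determined the exponent in the computational cost of global optimality for MARL under decay of correlations, on every subgraph-closed class of bounded-degree networks. Polynomially many samples suffice, but both the running time and the size of the policy must be exponential in a power of $1/\varepsilon$ given by the dimension of the class. Efficient methods therefore need a weaker benchmark or further assumptions. Our lower bounds are worst-case and use heterogeneous agents, and the constant $q$ in Theorem \ref{thm:main} grows as $D'$ approaches $D(\G)$. We have not determined the exponent for a fixed small $q$, nor for entropy regularization of fixed strength.

\newpage
\appendix

\section{Proofs for Section \ref{sec:blocks}}

Here and in Appendix \ref{app:encode} we use two results of \citet{LR99}. They hold for every connected graph with $K\geq2$ vertices and expansion $h$, and both objects are computable in polynomial time.
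\begin{enumerate}
\item[(F1)] There is a set $U$ with $0<|U|\leq K/2$ and $|\partial U|\leq O(h\log K)|U|$.
\item[(F2)] There are random paths $\Gamma_{ij}$ from $i$ to $j$, one for each pair of vertices, such that $\sum_{i,j}\Pr(e\in\Gamma_{ij})=O(K\log K/h)$ for every edge $e$.
\end{enumerate}

\begin{proof}[of Proposition \ref{prop:upper}]
We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, which is enough after rescaling.

\emph{Partition.} Since $D'>D(\G)$, there is $m_0$ such that, in every connected $m$-vertex graph of $\G$ with $m\geq m_0$, the set in (F1) satisfies $|\partial U|\leq m^{-1/D'}|U|$. Let $b=\max\{m_0,\lceil\varepsilon^{-D'}\rceil\}$. While some component has $m>b$ vertices, delete $\partial U$ and charge $m^{-1/D'}$ to each vertex of $U$. The component of a vertex at least halves whenever the vertex is charged. Its total charge is thus at most $b^{-1/D'}/(1-2^{-1/D'})=O(\varepsilon)$. Hence $O(\varepsilon K)$ agents have a neighbor in another block.

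\emph{Estimation.} Color the agents with $\Delta^2+1$ colors so that agents of the same color have disjoint sets $N_k$. One query then serves a whole color class, and $(\Delta^2+1)q^{\Delta+2}n$ queries provide $n$ samples from every row of every $P_k$. Each row has expected total variation error at most $\sqrt{q/n}$. If $\widehat P$ is the kernel used by the algorithm, then
\[
\xi:=\frac1K\sum_k\max_{s,a}TV\big(P_k(\cdot|s_{N_k},a_k),\widehat P_k(\cdot|s_{N_k},a_k)\big)\quad\text{satisfies}\quad\E\,\xi=O(\varepsilon).
\]

\emph{Error.} Let $\delta_j(f)$ be the largest change in $f$ caused by changing coordinate $j$. Replacing one factor at a time shows that product measures satisfy
\begin{equation}
\label{eq:prod}
|\E_\mu f-\E_\nu f|\leq\sum_iTV(\mu_i,\nu_i)\,\delta_i(f).
\end{equation}
The Bellman optimality operator $\mathcal T$ therefore obeys $\delta_j(\mathcal Tf)\leq1/K+\gamma\sum_iC_{ij}\delta_i(f)$. Iterating from $f=0$ and using the column sums gives $\delta_j(V^\star)\leq1/(K(1-\gamma\rho))$. Let $Q^\star$ and $\widehat Q$ be the optimal Q-functions for $P$ and $\widehat P$. By \eqref{eq:prod},
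\[
\|\widehat Q-Q^\star\|_\infty\leq\frac{\gamma\xi}{1-\gamma\rho}+\gamma\|\widehat Q-Q^\star\|_\infty .
\]
The MDP with kernel $\widehat P$ is a product over the blocks. So $O(\log(1/\varepsilon))$ steps of value iteration, each of cost $q^{O(b)}$ per block, give a sum $\widetilde Q$ of block functions with $\|\widetilde Q-Q^\star\|_\infty=O(\xi+\varepsilon)$. The greedy policy for $\widetilde Q$ loses at most $2\|\widetilde Q-Q^\star\|_\infty/(1-\gamma)$ at every state \citep{SY94}.
\end{proof}

\begin{proof}[of Proposition \ref{prop:local}]
Truncate the horizon at $H=O(\log(1/\varepsilon))$. The truncated value is affine in each distribution $\pi_k(\cdot|t,s_{N_k^r})$ separately, so it is maximized by a deterministic policy. Each agent has $e^{O(H)}$ deterministic policies. The truncated reward of agent $k$ depends only on the policies within distance $\ell=(r+1)H$ of $k$, and it can be tabulated in time $\exp(O(\ell^DH))$.

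Cut the box into cubes of side $L=\lceil\ell/\varepsilon\rceil$, allowing smaller pieces at its boundary. Drop the rewards of the agents within distance $\ell$ of another piece. This changes the value of every policy by $O(\varepsilon)$ and decouples the pieces. In each piece, maximize the remaining sum by dynamic programming over the agents in lexicographic order. It suffices to remember the policies of the last $O(\ell L^{D-1})$ agents, so the cost per agent is $\exp(O(H\ell L^{D-1}))$.
\end{proof}

\section{Proof of Theorem \ref{thm:encode}}
\label{app:encode}

\subsection{Preliminary Lemmas}

A \emph{system} $\Psi$ is a list of $|\Psi|$ constraints on variables with values in a finite alphabet $\Sigma$. Each constraint consists of an ordered pair of variables, called its two \emph{occurrences}, and a set of allowed pairs of values. Every variable occurs at least once. A \emph{pinning} $\sigma$ fixes the values of some variables, and $\viol(\sigma)$ is the least number of constraints violated by an assignment that extends $\sigma$.

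We use assignment testers of quasi-linear size, obtained by \citet[Section 9]{D07} from the work of \citet{BS08}.
\begin{enumerate}
\item[(F3)] There are an alphabet $\Sigma\supseteq\{0,1\}$, a constant $c_1>0$ and a polynomial-time algorithm that turns a Boolean circuit of size $n$ into a system of at most $n\polylog n$ constraints on the inputs of the circuit and on auxiliary variables. Every accepted input extends to a satisfying assignment. If an input is at relative Hamming distance at least $\eta$ from all accepted inputs, then each of its extensions violates at least a fraction $c_1\eta$ of the constraints.
\end{enumerate}
We let the constraints read any non-Boolean value of an input variable as $0$.

\begin{lemma}
\label{lem:pcp}
There are absolute constants $d_0\geq2$ and $c_0>0$ with the following property. For every large $N$ there is a system $\Psi_N$ with $|\Psi_N|\leq N\polylog N$ in which each variable occurs at most $d_0$ times. For every 3-CNF formula $F$ with at most $N$ clauses there is a pinning $\sigma_F$ of $\Psi_N$ such that $\viol(\sigma_F)=0$ if $F$ is satisfiable and $\viol(\sigma_F)\geq c_0N$ otherwise. Both are computable in time $\poly(N)$.
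\end{lemma}

\begin{proof}
Repeat clauses so that there are exactly $N$. Describe a formula by the string $x$ of $O(N\log N)$ bits that lists the variable index and the sign in each of its $3N$ literal slots. Let $\mathrm{Enc}$ be a binary code with constant rate, constant relative distance $c_2$ and encoding circuits of linear size \citep{S96}. Consider the circuit with input $(y,x,w)$, where $w\in\{0,1\}^{3N}$ gives a value to the variable in each slot, that checks three conditions:
\begin{itemize}
\item $y=\mathrm{Enc}(x)$;
\item every clause of $x$ has a true literal under $w$;
\item slots with the same index receive the same value.
\end{itemize}
The last condition is checked by passing the slots through a sorting network and comparing neighbors, so the circuit has size $N\polylog N$. Apply (F3), and repeat the list of constraints if necessary so that it has length at least $N$.

For a formula $F$ with description $x_F$, pin $y=\mathrm{Enc}(x_F)$. If $F$ is satisfiable, this extends to a satisfying assignment. If not, every accepted input has a different codeword as its first part. Since $|y|\geq|x|\geq|w|$, every input $(\mathrm{Enc}(x_F),x,w)$ is then at relative distance at least $c_2/3$ from the accepted ones. So at least $c_0N$ constraints are violated, with $c_0=c_1c_2/3$.

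Finally, we bound the number of occurrences as in \citet{PY91}. Replace each variable by one copy per occurrence. Join the copies by equality constraints along a multigraph of constant degree and expansion at least $2$, and pin all copies of a pinned variable. In any assignment, the number of violated equalities is at least the number of copies that differ from the plurality value of their variable. Hence the assignment violates at least as many constraints as its plurality assignment violates in the old system.
\end{proof}

\begin{definition}
An $(M,J)$-\emph{layout} of a system in $G$ consists of vertex-disjoint subtrees of $G$, called \emph{clusters}, and a list of connected subgraphs of $G$, called \emph{buses}. Each variable is hosted by a cluster and each constraint is carried by a bus, so that:
\begin{enumerate}
\item[(L1)] a cluster with $n$ vertices hosts at most $n/\log^2K$ variables;
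\item[(L2)] the bus of a constraint contains, as subgraphs, the clusters of both its variables;
\item[(L3)] each bus carries at most $M$ constraints, and each agent lies in at most $J$ buses.
\end{enumerate}
\end{definition}

To \emph{subdivide} a constraint on $(x,x')$ is to add new variables $x_1,\dots,x_j$ with constraints $x=x_1$, $x_1=x_2,\dots,x_{j-1}=x_j$, and to move the original constraint to $(x_j,x')$. This leaves $\viol(\sigma)$ unchanged for every pinning of the old variables, and it preserves the bound $d_0$.

\begin{lemma}
\label{lem:layout}
Fix $\Delta$ and $\delta\in(0,1)$. Let $G$ be connected, with maximum degree at most $\Delta$, expansion $h$ and $K$ sufficiently large. Put $N=\lfloor K^{1-\delta}\rfloor$ and $b=\lceil K^\delta/h\rceil$. In expected polynomial time we can find a subdivision of $\Psi_N$ and an $(M,J)$-layout of it with
\[
M=\min\{K,4\Delta b\},\qquad J=4+\lceil4/\delta\rceil.
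\]
\end{lemma}

\begin{proof}
If $4\Delta b>K$, use one spanning tree as the only cluster and the only bus. This is a $(K,1)$-layout, because $|\Psi_N|\leq K^{1-\delta}\polylog K$. Assume from now on that $4\Delta b\leq K$. Note that $b\geq K^\delta/\Delta$, as $h\leq\Delta$.

\emph{Clusters.} Root a spanning tree. Repeatedly find a deepest vertex whose remaining subtree has at least $b$ vertices, and remove that subtree. Each removed subtree has between $b$ and $\Delta b$ vertices, and fewer than $b$ vertices are left at the end. We obtain at least $K/(2\Delta b)\geq2$ subtrees. Keep $2^m\geq K/(4\Delta b)$ of them as clusters, with $m\geq1$, and label them by $\{0,1\}^m$.

\emph{Buses.} For each word $u_0u_1\cdots u_m$ of $m+1$ bits, create a bus that joins the clusters $u_0\cdots u_{m-1}$ and $u_1\cdots u_m$. To do so, draw $i$ uniformly from the first cluster, $i'$ uniformly from the second and $j$ uniformly from $\K$. The bus is the union of the two clusters and the \emph{connector} $\Gamma_{ij}\cup\Gamma_{i'j}$, with paths drawn as in (F2). Different buses use independent choices.

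Each cluster serves four times as the end of a bus. By (F2) and the degree bound, the expected number of connectors through an agent $k$ is at most
\[
\frac4{bK}\sum_{i,j}\Pr(k\in\Gamma_{ij})=O\Big(\frac{\log K}{bh}\Big)\leq K^{-\delta/2}.
\]
By independence and a union bound over sets of $l$ connectors, at least $l$ connectors meet $k$ with probability at most $K^{-l\delta/2}$. Take $l=\lceil4/\delta\rceil$. With probability at least $1-1/K$, every agent lies in at most $J$ buses.

\emph{Constraints.} Spread the variables of $\Psi_N$ evenly over the clusters. The number of occurrences of the variables in one cluster is at most
\[
d_0\big(2|\Psi_N|2^{-m}+1\big)\leq L:=bK^{-\delta/2}.
\]
For each constraint, with variables hosted by $u$ and $u'$, draw an independent uniform word $w\in\{0,1\}^m$. Let $z_0=u,z_1,\dots,z_{2m}=u'$ be the successive windows of length $m$ of the concatenation $uwu'$. Subdivide the constraint with $2m-1$ new variables, hosted by $z_1,\dots,z_{2m-1}$. Consecutive windows are joined by a bus, which carries the corresponding constraint. This gives (L2).

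Fix a label $z$ and an index $j\leq m$. The event $z_j=z$ is possible for only $2^j$ labels $u$, and it then has probability $2^{-j}$. So the expected number of constraints with $z_j=z$ is at most $L$. The case $j>m$ is symmetric. Since $L\geq K^{\delta/2}/\Delta$, the Chernoff bound shows that all these numbers are at most $2L$ with probability $1-o(1)$. In that case each cluster hosts, and each bus carries, at most $2L(2m+1)\leq b/\log^2K$ variables and constraints, respectively. This gives (L1) and (L3). The conditions are easy to check, so we repeat the construction until they hold.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}
\label{lem:mdp}
Fix $\Delta$, $J$, $\gamma$, an integer $R\geq2$ and a rational $p\in(0,1)$. There are constants $q=q(\Delta,J,R)$ and $\kappa=\kappa(\Delta,J,\gamma,p)>0$ such that the following holds for large $K$. Let $\Psi$ be a system over $\Sigma$ in which each variable occurs at most $d_0$ times, with an $(M,J)$-layout in $G$, where $2\leq M\leq K$. Put $T=\lceil\log_RM\rceil$. In polynomial time we can construct an MDP on $G$, a number $v$, and a state $s_\sigma$ for any given pinning $\sigma$, such that:
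\begin{enumerate}[(a)]
\item each agent has at most $q$ states and actions, and $C_{ij}\leq p$ for all $i,j$;
\item $V^\star(s_\sigma)\geq v$ if $\viol(\sigma)=0$;
\item $V^\star(s_\sigma)\leq v-\kappa(\gamma p^2)^{T+1}R^{-T}\viol(\sigma)/K$ for every $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Tracks.} Walk around each cluster by depth-first traversal. The walk has at least as many positions as the cluster has vertices. It visits each vertex at most $\Delta+1$ times and crosses each edge twice. By (L1) and $T+2\leq\log^2K$, we can give each variable $x$ its own segment $k^x_0,\dots,k^x_{T+1}$ of consecutive positions in the walk of its cluster.

For each occurrence of $x$, create a \emph{track} of registers numbered $0,\dots,T+1$, where register $i$ is held by agent $k^x_i$. A register is empty or contains a symbol of $\Sigma\cup\{*\}$. An agent holds at most $d_0(\Delta+1)$ registers, and an edge is crossed by at most $2d_0$ tracks. On each bus, choose a \emph{root} agent and give the constraints distinct \emph{addresses} in $\{1,\dots,R\}^T$. A track inherits the bus and the address of its constraint. By (L2), it lies inside that bus.

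\emph{States and actions.} The state of agent $k$ consists of a digit $\omega_k\in\{1,\dots,R\}$, its registers, a record, and a counter $n_k\in\{0,\dots,J(\Delta+1)\}$. Its action consists of
\begin{itemize}
\item a \emph{proposal} in $\Sigma$ for each variable $x$ with $k^x_1=k$;
\item a \emph{message} for each bus through $k$, made of a digit and a \emph{claim} in $\Sigma^2$.
\end{itemize}
A \emph{mismatch} on a bus at a given time is either an edge of the bus whose endpoints choose different messages for that bus, or the event that the digit in the message of the root differs from the digit in its state.

\emph{Transitions.} At each step, agent $k$ draws a new uniform digit $\omega_k$ and tosses an independent coin with success probability $p$. On failure, its registers and record become empty and $n_k=0$. On success, it updates them as follows.
\begin{itemize}
\item A register numbered $0$ becomes empty.
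\item A register numbered $1$ receives the content of register $0$ of its track, with $*$ replaced by the proposal of $k$ for the variable of the track.
\item For $1\leq i\leq T$, a register numbered $i+1$ receives the content of register $i$ of its track if the digit in the message of $k$ for the bus of the track equals the $i$-th digit of the address. Otherwise it becomes empty.
\item The record stores the old digit $\omega_k$ and the messages just chosen by $k$.
\item The counter becomes the number of mismatches involving $k$ that are shown by the old, non-empty records of $k$ and its neighbors.
\end{itemize}
These rules do not depend on time and use only $(s_{N_k},a_k)$. On failure, the new state does not depend on $(s,a)$ at all. This proves (a).

\emph{Rewards.} A track is \emph{paid} if its register $T+1$ contains a symbol of $\Sigma$, the claim of the holder of that register for the bus of the track is a pair allowed by the constraint, and the coordinate of the claim for this occurrence equals that symbol. Let $f_k(s_k,a_k)$ be the number of paid tracks that end at $k$, and define
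\[
r_k=\frac12+\kappa(f_k-\lambda n_k),\qquad\lambda=\frac{2d_0+4}{\gamma^2p^3},\qquad\kappa=\frac1{2(\Delta+1)(d_0+\lambda J)}.
\]
Then $r_k\in[0,1]$.

\emph{Starting state.} In $s_\sigma$, register $0$ of each track of $x$ contains $\sigma(x)$ if $x$ is pinned, and $*$ otherwise. All other registers and all records are empty, all counters are $0$ and all digits are $1$.

\emph{The value of a policy.} Fix any policy $\pi$. At time $t$ only registers numbered $t$ can be non-empty, so tracks are paid only at time $T+1$. For a bus $B$, let $Y_B$ be the number of its tracks that are paid, and let $X_B$ be the number of its mismatches at times $1,\dots,T+1$. A mismatch at time $t$ is counted at time $t+2$ whenever at most three specified coins succeed. These coins are independent of the history up to and including $a(t)$. The mismatch thus contributes at least $\lambda p^3\gamma^{t+2}=(2d_0+4)\gamma^t$ to the expectation of $\lambda\sum_{t'}\gamma^{t'}\sum_kn_k(t')$. Therefore
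\begin{equation}
\label{eq:value}
V^\pi(s_\sigma)\leq\frac1{2(1-\gamma)}+\frac{\kappa\gamma^{T+1}}K\sum_B\E\big[Y_B-(2d_0+4)X_B\big],
\end{equation}
with equality if $\pi$ never causes a mismatch.

Let $\alpha$ be the assignment that extends $\sigma$ by the proposals made at time $0$. From time $1$ on, a track of $x$ can only contain $\alpha(x)$. Call a constraint \emph{selected} if the state digits of the root of its bus at times $1,\dots,T$ spell its address. Call a track of $x$ \emph{open} if, for every $0\leq i\leq T$, the coin of $k^x_{i+1}$ succeeds in the step from time $i$ to time $i+1$. At most one constraint of a bus $B$ is selected. If there is none, put $Z_B=0$. If $e$ is selected, put
\[
Z_B=\#\{\text{open tracks of }e\}-\mathbf 1\{\text{both are open and $\alpha$ violates $e$}\}\geq0 .
\]
We claim that, along every trajectory,
\begin{equation}
\label{eq:path}
Y_B-(2d_0+4)X_B\leq Z_B.
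\end{equation}

Suppose first that $X_B=0$. Then all agents of $B$ announce the digits of the root, so only the open tracks of the selected constraint deliver a symbol to register $T+1$. The two holders make the same claim. Hence both tracks can be paid only if $\alpha$ satisfies the constraint, and $Y_B\leq Z_B$.

Suppose now that $X_B\geq1$. Delete from $B$ every edge that has a mismatch at one of the times $1,\dots,T+1$. At most $2d_0X_B$ tracks cross a deleted edge. Every other track of $B$ lies in one of at most $X_B+1$ components. All agents of a component announce the same word of $T$ digits, and a track inside the component is paid only if that word is its address. So each component contains at most two paid tracks, and
\[
Y_B\leq2d_0X_B+2(X_B+1)\leq(2d_0+4)X_B.
\]
Since $Z_B\geq0$, this proves \eqref{eq:path}.

The assignment $\alpha$, the digits at positive times and the coins are mutually independent. A constraint is selected with probability $R^{-T}$. A track is open with probability $p^{T+1}$, and two tracks are both open with probability at least $p^{2T+2}$. Since $\alpha$ violates at least $\viol(\sigma)$ constraints,
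\[
\sum_B\E Z_B\leq R^{-T}\big(2p^{T+1}|\Psi|-p^{2T+2}\viol(\sigma)\big).
\]
Together with \eqref{eq:value} and \eqref{eq:path}, this proves (c) with
\[
v=\frac1{2(1-\gamma)}+\frac{2\kappa(\gamma p)^{T+1}R^{-T}|\Psi|}K.
\]

If $\viol(\sigma)=0$, consider the following policy. At time $0$ it proposes a satisfying extension $\alpha$ of $\sigma$. At every time, all agents of a bus announce the digit of the root and a common claim. At time $T+1$ this claim is the pair of values of $\alpha$ on the selected constraint, if there is one. No mismatch occurs, and exactly the open tracks of selected constraints are paid. The value of this policy is $v$, which proves (b).
\end{proof}

\subsection{Main Result}

\begin{proof}[of Theorem \ref{thm:encode}]
Let $\eta=\delta/4$ and $h=h(G)$. Choose powers of two $p$ and $R$ with $p\leq\min\{1/2,\rho/(\Delta+1)\}$ and $R\geq(\gamma p^2)^{-1/\eta}$. Apply Lemma \ref{lem:layout} with $\eta$ in place of $\delta$, so that $N=\lfloor K^{1-\eta}\rfloor\geq K^{1-\delta}$ and $M=O(K^\eta/h)$. Apply Lemma \ref{lem:mdp} to the resulting layout, and let $s_F=s_{\sigma_F}$ with $\sigma_F$ from Lemma \ref{lem:pcp}.

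Each row and column of $C$ has at most $\Delta+1$ non-zero entries, so Assumption \ref{ass:dob} holds. If $F$ is satisfiable, then $V^\star(s_F)\geq v$. Otherwise $\viol(\sigma_F)\geq c_0N$. Since $T\leq1+\log_RM$ and $M\leq K$, we have $R^T\leq RM$ and $(\gamma p^2)^{T+1}\geq(\gamma p^2)^2K^{-\eta}$. Hence
\[
v-V^\star(s_F)\geq\kappa(\gamma p^2)^2K^{-\eta}\,\frac{c_0N}{RMK}=\Omega\big(hK^{-3\eta}\big),
\]
which is at least $hK^{-\delta}$ for large $K$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:np}}

\begin{proof}[of Theorem \ref{thm:main}]
Choose a finite $D''$ with $D'<D''<D(\G)$, and $\delta\in(0,1)$ with $D'(1/D''+\delta)<1-\delta$. By the definition of $D(\G)$, there are arbitrarily large graphs $G\in\G$ with $h(G)>K^{-1/D''}$, and these are connected. For such a graph, take the MDP and the number $v$ of Theorem \ref{thm:encode}, and set
\[
N=\lfloor K^{1-\delta}\rfloor,\qquad\varepsilon=\tfrac14K^{-1/D''-\delta}.
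\]
Then $K\leq\varepsilon^{-D''}$ and $\varepsilon^{-D'}=o(N)$. Moreover, $V^\star(s_F)\geq v$ for satisfiable formulas with $N$ clauses, and $V^\star(s_F)\leq v-4\varepsilon$ for the others. There are $2^{O(N\log N)}$ descriptions of such formulas.

(i) Run the planner at $s_F$ and compare its answer with $v-2\varepsilon$. This decides satisfiability with probability at least $2/3$. The majority of $O(N\log N)$ runs is correct for all formulas simultaneously with positive probability, so we can fix the random bits. We also hard-wire the MDP, its layout and $v$. The assumed running time then gives a circuit of size $2^{o(N)}$ for arbitrarily large $N$, contrary to Assumption \ref{ass:eth}.

(ii) Let $S=\exp(\varepsilon^{-D'})$, and suppose that for every $\mu$ some policy of size $S$ is $\varepsilon$-optimal for $\mu$. There are finitely many such policies and finitely many states. By the minimax theorem, there is a distribution $\Pi$ over policies of size $S$ such that
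\[
V^\star(s)-\varepsilon\leq\E_{\pi\sim\Pi}V^\pi(s)\leq V^\star(s)\qquad\text{for all }s\in\S.
\]
Draw $O(\varepsilon^{-2}N\log N)$ policies from $\Pi$, run each from $s_F$ for $O(\log(1/\varepsilon))$ steps, and average the discounted returns. The transitions can be simulated exactly with random bits, because $p$ and $R$ are powers of two. By Hoeffding's inequality and a union bound, with positive probability the average is within $\varepsilon/2$ of $\E_{\pi\sim\Pi}V^\pi(s_F)$ for every $F$. Fix policies and random bits with this property. Comparing the average with $v-2\varepsilon$ decides satisfiability with a circuit of size $S\poly(K)=2^{o(N)}$. For large $K$, this contradicts Assumption \ref{ass:eth}.
\end{proof}

\begin{proof}[of Proposition \ref{prop:np}]
Given a formula with $N$ clauses, where $N$ is large, take $K=N^2$. A spanning tree of $G_K$, used as the only cluster and the only bus, is a $(K,1)$-layout of $\Psi_N$. Apply Lemma \ref{lem:mdp} with $R=2$ and a rational $p\leq\min\{1/2,\rho/(\Delta+1)\}$. The bound $q=q(\Delta,1,2)$ depends only on $\Delta$, and the construction is deterministic. As $T=\lceil\log_2K\rceil$, the optimal values for satisfiable and unsatisfiable formulas are separated, at the known threshold $v$, by at least $\kappa(\gamma p^2)^{T+1}2^{-T}/K\geq1/\poly(K)$.
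\end{proof}

\end{document}
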